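# A Short Proof of the Null Limit for Optimal Differential Privacy Procedures for Frequency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frequency table released under differential privacy can be kept non-negative by truncating the noisy counts and remapping them optimally. The resulting errors are biased and depend on the true counts. For the mechanism that is optimal under $L_1$ loss, Li, Wang and Xu (2022) give the asymptotic null distribution of a de-biased goodness-of-fit statistic. Their setting has a fixed number of cells with positive probabilities and a privacy budget satisfying $\epsilon_n\sqrt n\to\infty$. We give a short, self-contained proof under the same assumptions. Shifting the index of one geometric sum shows that the optimal remap moves no count by more than $(\log 2)/\epsilon_n$. This bound controls the release error, the bias estimate and the variance estimate together, and the theorem then follows from the multinomial central limit theorem. The argument also covers fixed power losses, the Laplace and Gaussian mechanisms, and the merging of a fixed number of tables or cells.

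**Keywords** *geometric mechanism; goodness-of-fit; posterior median; table merging*

## 1 Introduction

An analyst who receives a privacy-protected frequency table needs to know whether tests computed from it keep their nominal level. Differential privacy (DP; Dwork et al., 2006) makes this question tractable, since the mechanism that perturbs the counts can be published with the table.

For additive noise, the answer is well understood. Johnson and Shmatikov (2013) argue that the classical chi-squared limit survives the perturbation. Gaboardi et al. (2016, Lemma 5.3) prove this for Laplace and Gaussian noise with Slutsky's theorem, and they also propose a weighted chi-squared reference distribution for Gaussian noise. Wang et al. (2015) study the regime in which the noise is as large as the sampling error.

Additive noise can produce negative counts, which has motivated work on post-processing. Ghosh et al. (2012) show that an optimal mechanism for a single count is obtained by adding geometric noise and applying a Bayes remap. Zhu et al. (2021) study the bias and variance caused by projecting onto a feasible set. Wang et al. (2026) give a closed form for the posterior mean under geometric noise and a uniform prior. Shoham and Ligett (2026) handle clipped counts by showing that clipping occurs with vanishing probability.

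Li et al. (2022) apply the mechanism of Ghosh et al. to each cell of a table. Their main result, Theorem 1, gives the null distribution of a de-biased Pearson statistic. The argument for additive noise does not apply directly, for two reasons. The remap is defined through an optimization problem that changes with $n$ and $\epsilon$. In addition, both the statistic and its reference distribution contain data-dependent corrections, which average over every possible true count, including counts at the boundary.

Our contribution is a deterministic bound on the remap that removes both obstacles. With it, we never evaluate the remap, the perturbation matrix or either correction. We need no separation of boundary and interior counts, no concentration inequality, no consistency result for the corrections, and no limit theorem for the noise. What remains is the Slutsky argument of Gaboardi et al. (2016) and the continuity of eigenvalues. No result of Li et al. is used, nor is the optimality theorem of Ghosh et al. The only earlier proof we know of is in the online supplement of Li et al. We have not seen that supplement, so we make no line-by-line comparison with it.

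Section 2 reviews the procedure, and Section 3 states the bound. Section 4 gives the goodness-of-fit theorem and its extensions, and Section 5 concludes. Complete proofs follow in the Supplementary Material, where S.1 and S.2 make up the entire proof of the main theorem.

## 2 Review of the Optimal Procedure

Fix $n\ge1$ and a per-cell privacy budget $\epsilon>0$, and put $\alpha=e^{-\epsilon}$. A true count $X=i\in\{0,\dots,n\}$ is processed as follows.

**Truncated Geometric Mechanism.** Independently of the data, draw $N$ with
$$P(N=z)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|z|},\qquad z\in\mathbb Z,$$
and set $Y=\min\{n,\max(0,i+N)\}$. Summing the two tails gives $P(Y=r\mid X=i)=c_r\alpha^{|i-r|}$, where $c_0=c_n=1/(1+\alpha)$ and $c_r=(1-\alpha)/(1+\alpha)$ otherwise.

**Optimal Remap.** Under a uniform prior on $i$, the factor $c_r$ cancels from the posterior given $Y=r$, leaving
$$h_{ir}=\frac{\alpha^{|i-r|}}{s_r},\qquad s_r=\sum_{i=0}^n\alpha^{|i-r|}.$$
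For a loss $L$, choose any
$$\rho(r)\in\arg\min_{j\in\{0,\dots,n\}}\sum_{i=0}^n h_{ir}L(i,j).$$
The released count is $X^*=\rho(Y)$, and $p^*_{ix}=P(X^*=x\mid X=i)$ is the perturbation matrix. At the end of their Section 3, Li et al. fix the $L_1$ loss $L(i,j)=|i-j|$ for their inference results. We do the same unless another loss is named.

**Bias and Variance Estimates.** Write $b_i=E(X^*-i\mid X=i)$ and $v_i=\operatorname{Var}(X^*\mid X=i)$. For each attainable output $x$, define
$$f_{ix}=\frac{p^*_{ix}}{\sum_{l=0}^n p^*_{lx}},\qquad b(x)=\sum_{i=0}^n f_{ix}b_i,\qquad v(x)=\sum_{i=0}^n f_{ix}v_i. \tag{1}$$

These definitions restate Algorithms 1–3 of Li et al. A few printed indices in those algorithms differ from ours, and S.3 explains why this has no effect on the theorem.

## 3 Error of the Optimal Mechanism

Let $\Delta=\max_r|\rho(r)-r|$ be the largest displacement made by the remap.

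**Proposition 1.** *For every $n\ge1$ and $\epsilon>0$, the following hold.*

*(a) Under $L_1$ loss, with ties broken in any way, $\Delta\le(\log2)/\epsilon$.*

*(b) For any map $\rho$ of $\{0,\dots,n\}$ into itself, put $\tau^2=4/\epsilon^2+2\Delta^2$. Then, for every input $i$ and every attainable output $x$,*
$$E\{(X^*-i)^2\mid X=i\}\le\tau^2,\qquad b(x)^2\le\tau^2,\qquad |v(x)|\le\tau^2. \tag{2}$$
*In particular, $\tau^2\le5/\epsilon^2$ under $L_1$ loss.*

**Remark 1.** Since $\Delta$ is an integer, part (a) shows that the $L_1$ remap is the identity whenever $\epsilon>\log2$. This includes the value $\epsilon=0.75$ used in the experiments of Li et al.

## 4 Goodness-of-Fit Test

Let $D=(X_1,\dots,X_K)\sim\text{Multinomial}(n,P_1,\dots,P_K)$, and let $D^*=(X_1^*,\dots,X_K^*)$ be released cell by cell with budget $\epsilon_n$. To test $H_0:P_k=p_k$ for all $k$, Li et al. use
$$T^*_{opt}=\sum_{k=1}^K\frac{\{X_k^*-np_k-b(X_k^*)\}^2}{np_k}.$$
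For an attainable table $x=(x_1,\dots,x_K)$, let $\Lambda_1(x)\ge\dots\ge\Lambda_K(x)$ be the eigenvalues of the matrix $\Sigma(x)$ with entries
$$\Sigma_{kk}(x)=1-p_k+\frac{v(x_k)}{np_k},\qquad \Sigma_{kj}(x)=-\sqrt{p_kp_j}\quad(k\ne j).$$
Let $F_{n,x}$ be the distribution function of $\sum_k\Lambda_k(x)Z_k$, where the $Z_k$ are independent $\chi^2_1$ variables.

Li et al. write their conclusion as $T^*_{opt}\to\sum_k\Lambda_kZ_k$ in distribution. The right side depends on $n$ and on the released table, so the statement means that the two distributions approach each other. We prove this uniformly over all attainable tables. We also prove that the test is valid when the same table supplies both the statistic and the weights.

**Theorem 1.** *Fix $1<K<\infty$ and positive probabilities $p_1,\dots,p_K$. Suppose that $D^*$ comes from the $L_1$-optimal mechanism and that $\epsilon_n^{-1}n^{-1/2}\to0$. Under $H_0$, as $n\to\infty$:*

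*(a) $T^*_{opt}\to\chi^2_{K-1}$ in distribution;*

*(b) $\displaystyle\max_x\,\sup_t\,\bigl|P(T^*_{opt}\le t)-F_{n,x}(t)\bigr|\to0$;*

*(c) the p-value $1-F_{n,D^*}(T^*_{opt})$ converges in distribution to $\mathrm{Uniform}(0,1)$.*

**Remark 2.** Part (b), evaluated at $x=D^*$, is Theorem 1 of Li et al. Positivity of the $p_k$ is already needed to define the statistic. Neither their theorem nor ours asserts that $F_{n,D^*}$ is more accurate than $\chi^2_{K-1}$ in small samples. Their simulations provide the evidence for that advantage.

Li et al. mention that other losses can also be used. In our proof, the loss enters only through $\Delta$.

**Corollary 1.** *With its other assumptions unchanged, Theorem 1 holds for any sequence of remaps with $\Delta=o(\sqrt n)$. In particular, it holds for the optimal mechanism under $L(i,j)=|i-j|^q$, for each fixed $q>0$.*

**Remark 3.** Some restriction on the loss is necessary. The loss $L(i,j)=\mathbf 1\{i=1\}|i-j|$ is non-negative and non-decreasing in $|i-j|$ for each $i$, but it forces $\rho\equiv1$. Then $T^*_{opt}$ is non-random, while $v=0$ makes the reference distribution $\chi^2_{K-1}$. The distance in (b) is therefore at least $1/2$.

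The next corollary recovers Theorem 2 of Li et al. The discrete Laplace mechanism adds $N$ to each count. The discrete Gaussian mechanism adds integer noise with mass proportional to $\exp\{-z^2/(2\sigma^2)\}$, where $\sigma^2=2\log(1.25/\delta)/\epsilon_n^2$.

**Corollary 2.** *With its other assumptions unchanged, Theorem 1 holds for the discrete Laplace mechanism with $b=0$ and $v=2/\epsilon_n^2$. For fixed $0<\delta<1$, it holds for the discrete Gaussian mechanism with $b=0$ and $v=\{2\log(1.25/\delta)-1\}/\epsilon_n^2$. In both cases, negative outputs may be replaced by zero.*

### 4.1 Merging Tables and Cells

When private cells are merged, their released counts are added, as are their bias estimates and their variance estimates. The statistic and the matrix $\Sigma$ are then formed from these sums. The following corollary recovers Theorems 3 and 4 of Li et al.

**Corollary 3.** *Use the $L_1$-optimal mechanism or a mechanism from Corollary 2, with $\epsilon_n^{-1}n^{-1/2}\to0$ and fixed $1<K<\infty$. Under a null hypothesis that specifies fixed positive probabilities for the merged cells, the conclusions of Theorem 1 hold after either of the following operations:*

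*(a) adding a fixed number $C$ of independent tables with common cell probabilities and total sample size $n$;*

*(b) merging $M<K$ cells of one table, in which case $K$ is replaced by $K-M+1$.*

## 5 Conclusion

The $L_1$-optimal mechanism stays within $(\log2)/\epsilon$ of the truncated geometric mechanism. Its bias and variance estimates are averages of conditional moments, so they inherit the resulting error bound. For a fixed number of cells with positive probabilities and $\epsilon_n\sqrt n\to\infty$, these two facts reduce the theorem of Li et al. to Pearson's classical limit. Quantifying the finite-sample gain from the corrections would require a finer analysis, which we have not attempted.

## Supplementary Material

Besides the multivariate central limit theorem, Slutsky's theorem and the continuous mapping theorem, the proof of Theorem 1 uses two textbook facts.

- *Pólya's theorem.* Weak convergence to a continuous distribution function implies uniform convergence of the distribution functions (van der Vaart, 1998, Lemma 2.11).
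- *Weyl's inequality.* Corresponding ordered eigenvalues of two real symmetric matrices differ by at most the operator norm of their difference (Horn and Johnson, 2013, Section 4.3).

### S.1 Proof of Proposition 1

(a) For an integer $d\ge1$, shifting the summation index by $d$ gives
$$H:=\sum_{i=r+d}^n h_{ir}=\alpha^d\sum_{i=r}^{n-d}h_{ir}\le\alpha^d. \tag{3}$$
Suppose that $\rho(r)=r+d$. Lowering $\rho(r)$ by one changes the posterior expected loss by $H-(1-H)$, so minimality forces $H\ge1/2$. Hence $1/2\le e^{-\epsilon d}$, that is, $d\le(\log2)/\epsilon$. The case $\rho(r)=r-d$ follows by the reflection $i\mapsto n-i$.

(b) Truncation to $[0,n]$ cannot increase the distance from $i$, so $|X^*-i|\le|N|+\Delta$. Also,
$$EN^2=\frac{2\alpha}{(1-\alpha)^2}=\frac1{2\sinh^2(\epsilon/2)}\le\frac2{\epsilon^2}.$$
Therefore
$$b_i^2+v_i=E\{(X^*-i)^2\mid X=i\}\le2EN^2+2\Delta^2\le\tau^2 .$$
By (1), $b(x)$ is a weighted average of numbers in $[-\tau,\tau]$, and $v(x)$ is a weighted average of numbers in $[0,\tau^2]$. This proves (2). The last assertion follows from (a) and $4+2(\log2)^2<5$. ∎

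### S.2 Proof of Theorem 1

By Proposition 1, the bounds (2) hold with $\tau^2=5/\epsilon_n^2=o(n)$. We use nothing else about the mechanism. Let $F$ be the $\chi^2_{K-1}$ distribution function. Put $u=(\sqrt{p_1},\dots,\sqrt{p_K})^T$ and $\Pi=I-uu^T$, an orthogonal projection of rank $K-1$.

(a) Write $T^*_{opt}=\|U+R\|^2$, where
$$U_k=\frac{X_k-np_k}{\sqrt{np_k}},\qquad R_k=\frac{X_k^*-X_k-b(X_k^*)}{\sqrt{np_k}}.$$
The central limit theorem gives $U\to\mathcal N(0,\Pi)$ in distribution, and (2) gives $ER_k^2\le4\tau^2/(np_k)\to0$. By Slutsky's theorem, $U+R\to\mathcal N(0,\Pi)$, and so $T^*_{opt}\to\chi^2_{K-1}$.

(b) Take any sequence of attainable tables $x^{(n)}$. By (2), the matrix $\Sigma(x^{(n)})-\Pi$ is diagonal with norm at most $\tau^2/(n\min_kp_k)\to0$. By Weyl's inequality, the eigenvalues of $\Sigma(x^{(n)})$ tend to $(1,\dots,1,0)$. Thus
$$\sum_k\Lambda_k(x^{(n)})Z_k\to Z_1+\dots+Z_{K-1}\quad\text{almost surely}.$$
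Pólya's theorem, applied with the worst table for each $n$, gives
$$\eta_n:=\max_x\sup_t|F_{n,x}(t)-F(t)|\to0 .$$
By (a) and Pólya's theorem, $\sup_t|P(T^*_{opt}\le t)-F(t)|\to0$ as well. The triangle inequality proves (b).

(c) For every outcome, $|F_{n,D^*}(T^*_{opt})-F(T^*_{opt})|\le\eta_n$. By (a) and the continuity of $F$, the variable $F(T^*_{opt})$ converges in distribution to $\mathrm{Uniform}(0,1)$. This proves (c). ∎

### S.3 Proofs of the Corollaries

*Proof of Corollary 1.* If $\Delta=o(\sqrt n)$, Proposition 1(b) gives (2) with $\tau^2=o(n)$, so S.2 applies.

For the power loss, let $J$ have the distribution $(h_{ir})_{i=0}^n$. Inequality (3) and its reflection give $P(|J-r|\ge t)\le2e^{-\epsilon t}$ for all $t>0$. Integrating against $qt^{q-1}\,dt$ yields $E|J-r|^q\le2\Gamma(q+1)\epsilon^{-q}$. Since $\rho(r)$ minimizes $E|J-j|^q$ over $j$,
$$|\rho(r)-r|^q\le2^q\bigl\{E|J-\rho(r)|^q+E|J-r|^q\bigr\}\le2^{q+2}\,\Gamma(q+1)\,\epsilon^{-q}.$$
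Hence $\Delta=O(1/\epsilon_n)=o(\sqrt n)$. ∎

*Proof of Corollary 2.* The Laplace noise has second moment at most $2/\epsilon_n^2$, by S.1. The centered discrete Gaussian with parameter $\sigma$ has variance at most $\sigma^2$ (Canonne et al., 2020). Replacing a negative output by zero cannot increase its distance from the true count. Thus (2) holds with $\tau^2=O(\epsilon_n^{-2})=o(n)$, and S.2 applies. ∎

*Proof of Corollary 3.* In both cases, the merged true table is multinomial with the null probabilities. Each original cell satisfies (2) with a common $\tau^2=O(\epsilon_n^{-2})$, whatever the size of its table. Each merged error, bias estimate and variance estimate is a sum of at most $m$ terms, where $m=C$ or $m=M$. By the triangle inequality, the mean squared error, the squared bias estimate and the absolute variance estimate of a merged cell are each at most $m^2\tau^2=o(n)$. So S.2 applies, with $x$ ranging over the released data before merging. ∎

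**The printed algorithms.** Step 1 of Algorithm 1 in Li et al. lists the boundary outputs as $0$ and $1$. Their accompanying text specifies $0$ and $n$, which is needed for the rows to sum to one. Three other differences are harmless even if taken literally.

- Their remap objective is printed with a sum starting at $i=1$. For $r\ge1$, the proof of Proposition 1(a) then applies on $\{1,\dots,n\}$. For $r=0$, the normalized weights equal those for $r=1$. Hence $\Delta\le1+(\log2)/\epsilon$, and Corollary 1 applies.
- Their sum for $v(x)$ also starts at $i=1$. Dropping a non-negative term preserves (2).
- For squared loss, their Remark 1 rounds the posterior mean upward. The result is within one of the exact minimizer, so Corollary 1 again applies.
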